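\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\reals{\mathbb{R}}
\def\ind{\mathbb{I}}
\def\eps{\varepsilon}
\def\sT{{\sf T}}
\def\Reg{{\sf Regret}}
\def\sD{{\sf D}}
\def\sR{{\sf R}}
\def\MI{{\sf MI}}
\def\kl{{\rm kl}}
\def\rev{{\rm rev}}
\def\id{{\rm Id}}
\def\cU{\mathcal{U}}
\def\cN{\mathcal{N}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cG{\mathcal{G}}
\def\cB{\mathcal{B}}
\def\hmu{\widehat{\mu}}
\def\hth{\widehat{\theta}}
\def\tth{\widetilde{\theta}}

\title{The Exact Regret of Dynamic Pricing in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

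\begin{document}
\maketitle

\begin{abstract}
A seller prices $T$ products, each described by $d$ features, and sees only
whether each one is sold. Market values are linear in the features, with an
unknown $s$-sparse coefficient vector of bounded $\ell_1$ norm and a known noise
distribution. Javanmard and Nazerzadeh obtained regret $O(s\log d\cdot\log T)$
for i.i.d.\ features with a well-conditioned covariance.

We determine the minimax regret together with its leading constant. When $s$ and
$T$ are powers of $d$, apart from the single case $(s,T)=(d,d^2)$, it is
asymptotic to
\[
\kappa_*\Big(s\log\frac ds+\frac s2\log\frac T{s^2}\Big)\ \text{ if }T\gg s^2,
\qquad\qquad
\Gamma\sqrt{T\log\frac d{\sqrt T}}\ \text{ otherwise.}
\]
The constants $\kappa_*$ and $\Gamma$ are explicit functions of the noise
distribution and the $\ell_1$ bound. One policy attains both expressions, within
any prescribed factor $1+\eps$, on adversarial features, with no eigenvalue
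condition and no knowledge of $s$ or $T$. This policy is not computationally
efficient. We also attain the first expression in polynomial time when $s$ is
known and the features follow a well-conditioned law that has bounded fourth
moments and can be simulated.
\end{abstract}

\section{Introduction}

A seller who does not know what customers will pay must learn it from sales, and
loses revenue while learning. In an online marketplace the same product is
seldom offered twice, so experience has to be transferred between products
through their features. There may be many features, of which few matter. We ask
exactly how much revenue it costs to learn in this situation.

We work in the model of Javanmard and Nazerzadeh~\cite{JN}. A product with
features $x\in[-1,1]^d$ has market value $x\cdot\mu_0+z$. The law of $z$ is
known, and $\mu_0$ has at most $s$ nonzero entries and $\|\mu_0\|_1\le W$. Their
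main theorem \cite[Theorem 4.1]{JN} shows that regularized maximum likelihood
pricing (RMLP) has regret $O(s\log d\cdot\log T)$. It requires i.i.d.\ features,
and its constant grows as the smallest eigenvalue $C_{\min}$ of their covariance
shrinks. Without the eigenvalue condition they obtain $O(\sqrt{T\log d})$. Their
lower bound is additive in the two logarithms, and they ask for a tight bound.

We answer this question at the level of the leading constant. Throughout, let
\begin{equation}\label{eq:DL}
\sD=s\log\frac ds+\frac s2\log_+\frac T{s^2},\qquad
\Lambda=\log\Big(e+\frac d{\sqrt T}\Big).
\end{equation}
The quantity $\sD$ counts the nats needed to describe $\mu_0$ to the precision
that matters over $T$ periods. Each nat costs revenue, at a rate equal to the
curvature of the revenue divided by the Fisher information of a sale. The worst
such rate is $\kappa_*$. It is defined, along with $\Gamma$,
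in~\eqref{eq:constants}. We prove three results.
\begin{itemize}
\item A policy that we call \emph{Balanced Betting Pricing} (BBP) has regret at
most $(1+\eps)\min\{\kappa_*\sD,\ \Gamma\sqrt{T\Lambda}\}$ plus an explicit
remainder, on every feature sequence (Theorem~\ref{thm:upper}).
\item Neither constant can be improved by any policy (Theorem~\ref{thm:lower}).
The lower bound $\kappa_*\sD$ holds for \emph{each} feature distribution allowed
in the main theorem of~\cite{JN}, even if the seller knows it.
\item Under further assumptions on the features, a second policy attains
$\kappa_*\sD$ in polynomial time (Theorem~\ref{thm:poly}). The features may be
correlated, and the condition number does not enter the leading term.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} gives the model and defines the constants.
Section~\ref{sec:policy} describes BBP and Section~\ref{sec:regret} bounds its
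regret. Section~\ref{sec:lower} contains the lower bounds and the resulting
asymptotics. Section~\ref{sec:poly} gives the polynomial-time policy. The
theorems are proved in Section~\ref{sec:proofs}, and the technical lemmas in the
appendix.

\subsection{Related Work}
\begin{description}
\item[Dynamic pricing and learning.]
Regret rates for a single product were found in \cite{KL,BR}, including
$\Theta(\log T)$ for well-separated parametric demand. Noiseless valuations with
features are treated in \cite{CLP}. When the price sensitivity or the noise law
is unknown, the worst-case regret is polynomial in $T$ \cite{BK,CDFW,XW26}.

For known noise, the closest work after \cite{JN} is by Xu and Wang~\cite{XW}.
They obtain $O(d\log T)$ for adversarial features with no eigenvalue condition,
but do not exploit sparsity. We share their use of the log-likelihood as a
surrogate for revenue. We are not aware of an earlier result that identifies the
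leading constant in this model.

\item[Sequential prediction.]
Mixtures give log-loss redundancy $\frac d2\log T$ in regular models
\cite{CB,KN}, and sparsity priors give square-loss regret of order $s\log(dT)$
\cite{Ger}. Shamir~\cite{Sha} uses a grid and a randomized comparator to obtain
the upper bound $\frac d2\log(T/d^2)$ for logistic regression on an $\ell_1$
ball. Step~2 of our proof of Theorem~\ref{thm:upper} is a sparse version of that
argument.

The balancing rule of BBP is defensive forecasting \cite{VTS}. Its small
proportional bets are in the spirit of \cite{KW,CMS}, and we analyze them with
Maurey's sampling argument \cite{Pis}. Lower bounds by mutual information go
back to \cite{Dav}, and regret is compared with information period by period in
\cite{RV}. A sharp log-loss bound does not by itself give a sharp revenue bound,
because large errors convert into revenue at a different rate from small ones.
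BBP is designed to control both.

\item[High-dimensional statistics.]
Liu and Song~\cite{LS} show that, in sequential linear regression with Gaussian
covariates, the thresholded Lasso has cumulative error of the optimal order
$s(\log d+\log T)$ while the Lasso does not. In Section~\ref{sec:poly} we use
their observation that a coefficient pays for the threshold only once. Sharp
constants at a fixed sample size are known for orthogonal and isotropic designs
\cite{DJ,SC,GGWM}. Our second policy also draws on screening with sample
splitting \cite{WR}, on whitening for variable selection and testing
\cite{ZS,MDXY}, and on truncation for heavy tails \cite{Cat}.
\end{description}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms,
$\|a\|_H^2=a^\sT Ha$, and $e_j$ for the standard basis. Subscripts by sets
denote restrictions. We let $\log_+=\max(\log,0)$, and $[z]_b$ is the projection
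of $z$ onto $[-b,b]$. The letter $C$ is a positive constant that may change from
line to line. It depends only on $F$ and $W$ and, where they are assumed, on
$\bar p$, $C_{\min}$ and $C_4$ below. Subscripts, as in $C_\eps$, indicate
further dependence. No constant depends on $s$, $d$ or $T$.

\section{Choice model}\label{sec:model}

In period $t$ the seller sees $x_t\in[-1,1]^d$, where $d\ge2$, and posts a price
$p_t$. The market value is $u_t+z_t$ with $u_t=x_t\cdot\mu_0$. The seller
observes $y_t=\ind(u_t+z_t\ge p_t)$ and earns $p_ty_t$. The noise $z_t$ has a
known distribution function $F$ and is independent of $x_t$, $p_t$ and the past.
An intercept is represented by a constant feature. The parameter lies in
\[
\Omega=\{\mu\in\reals^d:\ \|\mu\|_0\le s,\ \|\mu\|_1\le W\},\qquad 1\le s\le d,
\]
with $W$ known. Hence $u_t\in\cU\equiv[-W,W]$. Unless stated otherwise, $x_t$ is
chosen by an adversary who knows $\mu_0$ and the past.

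\subsection{Technical assumptions}
\begin{assumption}\label{ass:noise}
$F$ has a positive, continuously differentiable density $f$, and
$(\log(1-F))''<0$.
\end{assumption}
This assumption is in force throughout. It holds for Gaussian and logistic
noise. The proof in \cite{JN} also uses a differentiable density and strictly
negative curvature on the relevant range. It further needs $F$ to be
log-concave, which we do not.

The next assumption covers the feature distributions in the main theorem of
\cite{JN}. It is \emph{not} needed for the analysis of BBP.
\begin{assumption}\label{ass:iid}
The $x_t$ are i.i.d.\ with law $\prob_X$, their first coordinate equals $1$, and
$\Sigma\equiv\E(x_tx_t^\sT)\succeq C_{\min}\id$ for a constant $C_{\min}>0$.
\end{assumption}

\subsection{Clairvoyant policy and performance metric}
Let $\rev(u,p)=p(1-F(p-u))$ and $\varphi(w)=w-(1-F(w))/f(w)$.
Assumption~\ref{ass:noise} gives $\varphi'>1$. Since
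\begin{equation}\label{eq:foc}
\partial_p\rev(u,p)=-f(p-u)\big(u+\varphi(p-u)\big),
\end{equation}
the revenue increases strictly up to the price $g(u)=u+\varphi^{-1}(-u)>0$ and
decreases strictly afterwards. The function $g$ is continuously differentiable,
with $0<g'<1$. Prices are chosen from $[0,\bar p]$, where $\bar p\ge g(W)$ is an
arbitrary fixed cap. We define
\[
\Delta(u,p)=\rev(u,g(u))-\rev(u,p),\qquad
\Reg_\pi(T)=\sup\ \E\sum_{t=1}^T\Delta(u_t,p_t).
\]
The supremum is over $\mu_0\in\Omega$ and all adversaries. We write
$\Reg_\pi(T;\prob_X)$ when the features are i.i.d.\ from $\prob_X$ and the
supremum is over $\mu_0$ only.

Suppose the seller forecasts $v\in\cU$ and posts $g(v)$. A sale then has
probability $Q(u,v)=1-F(g(v)-u)$. Put $q(v)=Q(v,v)$, $f_v=f(g(v)-v)$ and
$f_-=\min_{\cU^2}\partial_uQ>0$. The \emph{revenue curvature} and the
\emph{Fisher information} are
\[
c(u)=\frac{f_u\,g'(u)^2}{1-g'(u)},\qquad I(u)=\frac{f_u^2}{q(u)(1-q(u))}.
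\]
Both are positive and continuous. Our two constants are
\begin{equation}\label{eq:constants}
\kappa_*=\max_{u\in\cU}\frac{c(u)}{I(u)},\qquad
\Gamma=\max_{u\in\cU}\ c(u)\sqrt{\frac{W^2-u^2}{2I(u)}}.
\end{equation}
For standard logistic noise, for example, $\kappa_*=(g(W)-1)^2/g(W)$.

Let $\kl_p(u,u')$ be the Kullback--Leibler divergence between the Bernoulli laws
with means $1-F(p-u)$ and $1-F(p-u')$. The following lemma, proved in
Appendix~\ref{app:local}, explains the roles of $c$ and $I$.

\begin{lemma}\label{lem:local}
Let $u,u',v,w\in\cU$ and $p\in[0,\bar p]$.
\begin{itemize}
\item[(i)] We have $(u-v)^2/C\le\Delta(u,g(v))\le C(u-v)^2$ and
$\kl_p(u,u')\le C(u-u')^2$. Moreover, $|Q(u,v)-q(v)-f_v(u-v)|\le C(u-v)^2$.
\item[(ii)] For each $\eps>0$ there is $\zeta=\zeta(\eps)>0$ with the following
property. If $u,u',v$ are within $\zeta$ of $w$, then
\[
\Delta(u,g(v))=(1\pm\eps)\tfrac12c(w)(u-v)^2,\qquad
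\kl_{g(v)}(u,u')=(1\pm\eps)\tfrac12I(w)(u-u')^2,
\]
where $1\pm\eps$ stands for a number in $[1-\eps,1+\eps]$.
\end{itemize}
\end{lemma}

\section{A Balanced Betting Pricing (BBP) Policy}\label{sec:policy}

The policy simulates a population of bettors who wager on the next sale. Each
bettor holds a candidate parameter. The seller chooses the forecast at which the
wagers cancel.

For integers $k,l\ge1$, set $m=k2^{l-1}$ and
\[
\cN_{k,l}=\{Wz/m:\ z\in\mathbb Z^d,\ \|z\|_0\le k,\ \|z\|_1\le2m\}.
\]
A bettor is a tuple $\omega=(i,k,l,\nu)$ with a type $i\in\{1,2,3\}$ and a
candidate $\nu\in\cN_{k,l}$. Its opinion in period $t$ is
$a_t=[x_t\cdot\nu]_W$. Against the forecast $v$ it stakes the signed fraction
$b_i(a_t,v)$ of its wealth, where
\[
b_1(a,v)=\frac{Q(a,v)-q(v)}{q(v)(1-q(v))},\qquad
b_2(a,v)=\gamma\,\chi\Big(\frac{a-v}\delta\Big),\qquad
b_3(a,v)=\eta\,\frac{c(v)}{f_v}(a-v).
\]
Here $\chi$ is the odd function that is $0$ on $[0,2]$, linear on $[2,3]$ and
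$1$ on $[3,\infty)$. The inputs $\delta,\eta>0$ are small constants, with $\eta$
such that $|b_3|\le1/2$, and $\gamma=\min(1,f_-\delta)/2$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: BBP policy.} Give the bettor $\omega=(i,k,l,\nu)$ the
wealth $w_1(\omega)=\big(3\cdot2^k\,l(l+1)\,|\cN_{k,l}|\big)^{-1}$. In each
period $t$:
\begin{enumerate}
\item Let $v_t$ be the smallest $v\in\cU$ with
$\sum_\omega w_t(\omega)\,b_i(a_t,v)=0$.
\item Post $p_t=g(v_t)$ and observe $y_t$.
\item Set $w_{t+1}(\omega)=w_t(\omega)\big[1+b_i(a_t,v_t)(y_t-q(v_t))\big]$.
\end{enumerate}
\end{minipage}}
\end{center}

For type~1, the factor in step~3 is the likelihood ratio of $a_t$ against $v_t$.
For the other types it is at least $1/2$. So wealth stays positive. The total
wealth starts at $1$, and step~1 keeps it equal to $1$. The stakes are bounded
and continuous, so the sum in step~1 is continuous in $v$. It is nonnegative at
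$-W$ and nonpositive at $W$. Hence $v_t$ exists.

\section{Regret analysis}\label{sec:regret}

Our bounds share the remainder
\[
\sR=\min\Big\{s\log\frac{2d}s,\ \ \log d\cdot\log\Big(2+\frac T{\log d}\Big)\Big\}
\ \ge\ \log2\cdot\log d .
\]

\begin{theorem}[Regret Upper Bound]\label{thm:upper}
For every $\eps>0$ there are inputs $\delta,\eta$, depending only on
$F,W,\eps$, such that for all $s$, $d$ and $T$,
\begin{align}
\Reg_{\rm BBP}(T)&\le(1+\eps)\,\kappa_*\sD+C_\eps(s+\sR),\label{eq:upper1}\\
\Reg_{\rm BBP}(T)&\le(1+\eps)\,\Gamma\sqrt{T\Lambda}+C_\eps(\sqrt T+\sR).
\label{eq:upper2}
\end{align}
\end{theorem}

The proof is in Section~\ref{proof:upper}. No bettor can own more than the total
wealth, and each type turns this fact into a different guarantee.
\begin{enumerate}
\item Type~2 bets only on disagreements larger than $2\delta$, so a coarse
approximation of $\mu_0$ rarely misleads it. Coarse approximations have large
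initial wealth. It follows that, on average, only $C_\delta\sR$ forecasts err by
more than $4\delta$.
\item Type~1 bounds the cumulative Kullback--Leibler error by about $\sD$. When
the error is below $4\delta$, a nat costs at most about $\kappa_*$ in revenue.
This gives~\eqref{eq:upper1}.
\item Type~3 gains in proportion to the regret itself, less a variance term.
Balancing this term against the initial wealth gives~\eqref{eq:upper2}.
\end{enumerate}

\subsection{Comparison with earlier bounds}
Since $\sR\le s\log(2d/s)$, the bound \eqref{eq:upper1} is always
$O(s\log(2d/s)+s\log_+(T/s^2))$. Compared with \cite[Theorem 4.1]{JN}, the
product of logarithms becomes a sum, and neither independence nor $C_{\min}$ is
needed. Compared with \cite{XW}, the dimension enters only through its
logarithm. The bound \eqref{eq:upper2} sharpens \cite[Theorem 4.2]{JN} and
extends it to adversarial features.

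The lower bound of \cite[Theorem 5.1]{JN} is stated for a class of plug-in
policies and contains the term $s\log(T/s)$. This has the same order as our
$s\log(T/s^2)$ when $T\ge s^{3}$. For shorter horizons the $\ell_1$ constraint
matters, since it limits the average coefficient to $W/s$. For instance, BBP has
regret $O(s)$ when $d=2s$ and $T=s^2$.

\section{Lower bound on regret}\label{sec:lower}

Limits are taken along sequences of triples $(s,d,T)$, with $F$, $W$, $\bar p$
and $C_{\min}$ fixed. Infima are over all policies, including randomized ones
that know $s$, $T$ and $\prob_X$.

\begin{theorem}[Regret Lower Bound]\label{thm:lower}\hfill
\begin{itemize}
\item[(a)] Suppose $T/(s^2\log(2d/s))\to\infty$. For every sequence of laws
$\prob_X$ satisfying Assumption~\ref{ass:iid},
\[
\inf_\pi\Reg_\pi(T;\prob_X)\ge(1-o(1))\,\kappa_*\sD-\kappa_*\log d .
\]
\item[(b)] Suppose $\Lambda\to\infty$, $T/\Lambda\to\infty$ and
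$T/(s^2\Lambda)\to0$. For a law $\prob_X$ with i.i.d.\ coordinates in $\{-1,1\}$
of a suitable mean,
\[
\inf_\pi\Reg_\pi(T;\prob_X)\ge(1-o(1))\,\Gamma\sqrt{T\Lambda}.
\]
\end{itemize}
\end{theorem}

The proof, in Section~\ref{proof:lower}, draws $\mu_0$ from a prior and has
three ingredients.
\begin{enumerate}
\item Information cannot be bought at a discount. A nearly optimal price pays
$c/I$ per nat. Any other price loses a constant and reveals very little.
\item A policy with small regret yields an accurate estimate of $\mu_0$, so it
has acquired almost $\sD$ nats. This gives (a).
\item For (b), we make the coefficients slightly too small to be located within
$T$ periods. The seller then pays for the whole prior variance in every period.
\end{enumerate}

\begin{coro}[Exact minimax regret]\label{coro:exact}
Let $\Reg^*=\inf_\pi\Reg_\pi(T)$.
\begin{itemize}
\item[(a)] If the condition of Theorem~\ref{thm:lower}(a) holds and
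$\sR=o(\sD)$, then $\Reg^*\sim\kappa_*\sD$. The same is true of
$\inf_\pi\Reg_\pi(T;\prob_X)$ for all $\prob_X$ satisfying
Assumption~\ref{ass:iid}.
\item[(b)] Under the conditions of Theorem~\ref{thm:lower}(b),
$\Reg^*\sim\Gamma\sqrt{T\Lambda}$.
\end{itemize}
In particular, $\Reg^*\sim\frac12\kappa_*s\log T$ for fixed $s$ and $d$. If
$s=\lceil d^\alpha\rceil$ and $T=\lceil d^\beta\rceil$, with $0<\alpha\le1$,
$\beta>0$ and $(\alpha,\beta)\ne(1,2)$, then as $d\to\infty$,
\[
\Reg^*\sim\begin{cases}
\kappa_*\,(1-2\alpha+\beta/2)\,s\log d&\text{if }\beta>2\alpha,\\[2pt]
\Gamma\sqrt{(1-\beta/2)\,T\log d}&\text{if }\beta\le2\alpha.
\end{cases}
\]
\end{coro}
\begin{proof}
In case (a), $s=o(\sD)$ and $\log d\le C\sR=o(\sD)$. In case (b),
$\Lambda/C\le\log d\le\Lambda+\log T$, so
$\sR\le(\Lambda+\log T)\log(2+CT/\Lambda)=o(\sqrt{T\Lambda})$. Now combine
Theorems~\ref{thm:upper} and~\ref{thm:lower} and let $\eps\to0$. The special
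cases follow by substitution.
\end{proof}

Part (a) shows that the covariance of the features has no first-order effect. A
known, well-conditioned distribution is as costly to the seller as an adversary.

\section{A polynomial-time policy}\label{sec:poly}

BBP sums over all supports. We now attain $\kappa_*\sD$ with convex programs and
linear algebra, under one more assumption.

\begin{assumption}\label{ass:sim}
There is a constant $C_4$ with $\E(a\cdot x_t)^4\le C_4\|a\|^4$ for all $a$. The
seller knows $s$ and $C_{\min}$ and can draw samples from $\prob_X$.
\end{assumption}
The samples are feature vectors only, such as entries of a product catalogue.
They carry no information about $\mu_0$.

Thresholding gives sharp constants for orthogonal features. Whitening makes the
features orthogonal, but it destroys the sparsity of $\mu_0$. We show that
sparsity survives if one whitens only the features that pass a screening test.
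We call the resulting policy \emph{Screen--Whiten--Threshold} (SWT).

Its inputs are a small $\eps>0$ and large constants $M=2^\rho$ and $L_0$, with
$\rho$ an integer. It draws $U$ uniformly from $\{0,\dots,\rho-1\}$ and sets
\[
L=\log\frac ds+\log\log(3d)+L_0,\quad \lambda_m=\sqrt{\frac{2L}m},\quad
n_0=\lceil(L+\log d)^2\rceil,\quad n_k=2^Un_0M^{k-1}\ \ (k\ge1).
\]
Episode $k\ge0$ has $n_{k+1}$ periods. Episode $0$ uses the forecast $v_t=0$.
Each later episode receives a set $B$ and a \emph{pilot} $\bar\mu$ supported on
$B$. For $k=1$ these are $B=\emptyset$ and $\bar\mu=0$. The price is always
$p_t=g(v_t)$.

\medskip\noindent\textbf{Algorithm 2: episode $k\ge1$ of SWT, with $n=n_k$.}
\begin{enumerate}
\item \emph{Anchor.} Using the $n$ periods of the previous episode, compute
\[
\mu^\circ\in\arg\min_{\|\nu\|_1\le W}\ \frac1n\sum_t\int_0^{x_t\cdot\nu}
\big(Q(u,v_t)-y_t\big)\,du .
\]
Let $H$ be the average of $I(x\cdot\mu^\circ)xx^\sT$ over $d^2(Mn)^3$ simulated
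feature vectors. Raise any eigenvalue below $\frac12C_{\min}\min_\cU I$ to that
value. Let $\Pi$ be the projection in $\|\cdot\|_H$ onto
$\cK=\{\nu:\|\nu\|_1\le W,\ \|\nu-\mu^\circ\|\le1/M\}$.

In each period the forecast is $v_t=x_t\cdot\hmu_t$, with $\hmu_t\in\cK$ as
given below, and the policy records
\[
\xi_t=I(x_t\cdot\mu^\circ)
\Big(\frac{y_t-q(v_t)}{f_{v_t}}+v_t-x_t\cdot\mu^\circ\Big)x_t .
\]
For $\|a\|_H=1$, a vector $\nu$ and a run of $m$ consecutive periods, define
\[
\hth(a,\nu)=\frac1m\sum_t[a\cdot\xi_t]_{m^{1/5}}+a^\sT H(\mu^\circ-\nu),\qquad
\tth=\hth\cdot\ind\big(|\hth|>(1+4\eps)\lambda_m\big).
\]
\item \emph{Screen.} Use $\hmu_t=\Pi\bar\mu$ in the first $2n$ periods. From the
first $n$ of them, compute
$\widetilde\beta=H^{-1}\frac1n\sum_t\xi_t+\mu^\circ-\bar\mu$. Draw $i$ uniformly
from $\{1,\dots,M\}$, put $\vartheta=\sqrt{L/(Mn)}$, and let
\[
A=B\cup\big\{j:\ |\widetilde\beta_j|\ge\big(2-(i-\tfrac12)/M\big)\vartheta\big\}.
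\]
\item \emph{Whiten and threshold.} Let $a_j$, $j\in A$, be the columns of
$(H_{AA})^{-1/2}$, padded with zeros. In each remaining period, take as the run
all periods completed after the first $n$, and use
\[
\hmu_t=\Pi\Big(\bar\mu+\sum_{j\in B}\hth(a_j,\bar\mu)\,a_j
+\sum_{j\in A\setminus B}\tth(a_j,\bar\mu)\,a_j\Big).
\]
\item \emph{Next pilot.} Take the whole episode as the run. With
$\sigma_j^2=(H^{-1})_{jj}$, pass on the vector
$\bar\mu^+_j=\sigma_j\tth(H^{-1}e_j/\sigma_j,0)$, $j\le d$, and its support
$B^+$.
\end{enumerate}

The work in period $t$ consists of matrix operations and convex programs of size
polynomial in $d$ and $t$. As in \cite{JN}, we treat convex programs as solved
exactly.

\begin{theorem}\label{thm:poly}
Suppose Assumptions~\ref{ass:iid} and~\ref{ass:sim} hold. For every $\eps'>0$
the inputs of SWT can be chosen, depending only on $\eps',F,W,C_{\min},C_4$, so
that for all $s$, $d$ and $T$,
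\[
\Reg_{\rm SWT}(T;\prob_X)\le(1+\eps')\,\kappa_*\sD
+C_{\eps'}\big(s\log\log(3d)+\log^2d\big).
\]
\end{theorem}

The remainder is $o(\sD)$ in the range $\beta>2\alpha$ of
Corollary~\ref{coro:exact}, and also for fixed $s$ and $d$. The proof is in
Section~\ref{proof:poly}. In outline:
\begin{enumerate}
\item The regret in a period is at most about
$\frac12\kappa_*\|\hmu_t-\mu_0\|_H^2$.
\item After screening, whitening moves little signal onto irrelevant
coordinates.
\item Over an episode, a coordinate in $B$ adds about $\log M$ to the squared
error, and a coordinate that is being discovered adds about $2L$. Because of the
random offset $U$, each coordinate pays the second charge only $1+O(1/\rho)$
times on average.
\end{enumerate}

\section{Proof of Theorems}\label{sec:proofs}

We take $\eps$ small throughout. It suffices to prove each bound up to a factor
$1\pm C\eps$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{proof:upper}

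There are at most $2^k\binom{2m+k}k\le(6em/k)^k$ integer vectors with $\ell_1$
norm at most $2m$ on a given set of at most $k$ coordinates. Also
$\binom d{\min(k,d)}\le(e+ed/k)^k$. These two facts bound $|\cN_{k,l}|$.

For a bettor $\omega$, let $G_t(\omega)$ be the expectation of
$\log(w_{t+1}(\omega)/w_t(\omega))$ given $x_t$ and the past. Since
$w_{T+1}(\omega)\le1$,
\begin{equation}\label{eq:wealth}
\E\sum_{t\le T}G_t(\omega)\le\log\frac1{w_1(\omega)}
\le k\log\Big(1+\frac dk\Big)+k\log\frac mk+2\log l+Ck .
\end{equation}
This holds for each $\nu\in\cN_{k,l}$. We may therefore average it over a random
$\nu$ that is independent of the selling process. We write $\E_\nu$ and
$\prob_\nu$ for such averages.

We will twice use Maurey's choice. Consider a random vector that equals
$W{\rm sign}(\mu_{0j})e_j$ with probability $|\mu_{0j}|/W$, and equals $0$ with
the remaining probability. Let $\nu\in\cN_{k,1}$ be the mean of $k$ independent
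copies. Then $a_t=x_t\cdot\nu$, and
\begin{equation}\label{eq:maurey}
\E_\nu a_t=u_t,\qquad \E_\nu(a_t-u_t)^2\le\frac{W^2-u_t^2}k,\qquad
\prob_\nu(|a_t-u_t|>\delta)\le2e^{-k\delta^2/(2W^2)},
\end{equation}
the last by Hoeffding's inequality.

Take $\delta\le\zeta(\eps)/4$. Call period $t$ \emph{far} if
$|u_t-v_t|>4\delta$, and \emph{near} otherwise. Let $N$ be the expected number
of far periods, and let $\Delta_t=\Delta(u_t,p_t)$.

\paragraph{Step 1: far periods are rare.}
Consider a bettor of type~2, and let $b$ be its stake in period $t$. Suppose
$|a_t-u_t|\le\delta$. If $b\ne0$, then $|a_t-v_t|>2\delta$, so $u_t-v_t$ has the
sign of $b$ and exceeds $\delta$ in absolute value. Using
$\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
\[
G_t\ge|b|f_-\delta-b^2\ge\gamma|b| .
\]
If the period is also far, then $|a_t-v_t|>3\delta$ and $|b|=\gamma$. In all
cases $G_t\ge-\log2$, and $\gamma^2+\log2<1$. Therefore
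\begin{equation}\label{eq:guard}
G_t\ge\gamma^2\,\ind(t\text{ is far})-\ind(|a_t-u_t|>\delta).
\end{equation}

We apply this in two ways. First, take $k=s$ and the least $l$ with
$2^{l-1}\ge W/\delta$, and round $\mu_0$ toward zero to a point
$\nu\in\cN_{s,l}$. Then $\|\nu-\mu_0\|_1\le\delta$, so the last term of
\eqref{eq:guard} vanishes. By \eqref{eq:wealth}, $N\le C_\delta s\log(2d/s)$.

Second, take Maurey's choice with
$k=\lceil2W^2\delta^{-2}\log(2+T/\log d)\rceil$. By \eqref{eq:maurey}, the last
term of \eqref{eq:guard} has expected sum at most $2\log d$. Hence
$\gamma^2N\le Ck\log d$. Together,
\begin{equation}\label{eq:far}
N\le C_\delta\sR .
\end{equation}

\paragraph{Step 2: proof of \eqref{eq:upper1}.}
Take $k=s$ and the least $l$ with $m=s2^{l-1}\ge\sqrt T$. Then
$\log(m/s)\le\log2+\frac12\log_+(T/s^2)$ and
$2\log l\le\eps\log(m/s)+C_\eps$.

Round each coordinate of $m\mu_0/W$ to a neighboring integer, independently and
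without bias. The result $z$ has $\|z\|_0\le s$ and $\|z\|_1\le m+s\le2m$. Thus
$\nu=Wz/m\in\cN_{s,l}$, and $\E_\nu(a_t-u_t)^2\le sW^2/m^2\le sW^2/T$.

For type~1 we have $G_t=\kl_{p_t}(u_t,v_t)-\kl_{p_t}(u_t,a_t)$. By
\eqref{eq:wealth} and Lemma~\ref{lem:local}(i),
\[
\E\sum_{t\le T}\kl_{p_t}(u_t,v_t)\le(1+\eps)\sD+C_\eps s .
\]
In a near period, Lemma~\ref{lem:local}(ii) with $w=v_t$ gives
$\Delta_t\le\frac{1+\eps}{1-\eps}\kappa_*\kl_{p_t}(u_t,v_t)$. The far periods
cost at most $CN$ in total. With \eqref{eq:far}, this proves \eqref{eq:upper1}.

\paragraph{Step 3: proof of \eqref{eq:upper2}.}
Consider type~3 with Maurey's choice. Take $\eta$ so small that
$|b_3|\le\eps/2$. For $|z|\le\eps/2$ we have
$\log(1+z)\ge z-\frac{1+\eps}2z^2$. Dropping the index $t$ and using
\eqref{eq:maurey},
\begin{equation}\label{eq:type3}
\E_\nu G\ge\eta\frac{c(v)}{f_v}(u-v)\big(Q(u,v)-q(v)\big)-C\eta^2(u-v)^2
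-(1+\eps)\frac{\eta^2}k\,h(u,v),
\end{equation}
where
\[
h(u,v)=\frac{c(v)^2(W^2-u^2)}{2f_v^2}
\Big[Q(u,v)(1-q(v))^2+(1-Q(u,v))\,q(v)^2\Big].
\]
The function $h$ is continuous, and
$h(u,u)=c(u)^2(W^2-u^2)/(2I(u))\le\Gamma^2$. So $h\le(1+\eps)\Gamma^2$ in near
periods if $\delta$ is small.

In near periods, Lemma~\ref{lem:local} also shows that the first two terms of
\eqref{eq:type3} sum to at least $\eta(1-C\delta-C\eta)c(v)(u-v)^2$. For small
$\delta$ and $\eta$, this is at least $2\eta(1-2\eps)\Delta_t$. Since $G_t$ and
$\Delta_t$ are bounded, in every period
\[
\E_\nu G_t\ge2\eta(1-2\eps)\Delta_t-(1+\eps)^2\frac{\eta^2\Gamma^2}k
-C\,\ind(t\text{ is far}).
\]

Choose $k=\lceil\eta\Gamma\sqrt{T/\Lambda}\rceil$. Then
$\log(1+d/k)\le\Lambda+\log(1+\sqrt\Lambda/(\eta\Gamma))
\le(1+\eps)\Lambda+C_\eps$. Summing over $t$ and using \eqref{eq:wealth} with
$l=1$,
\[
2\eta(1-2\eps)\,\E\sum_{t\le T}\Delta_t
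\le2(1+\eps)^2\eta\Gamma\sqrt{T\Lambda}+C_\eps(\sqrt T+\Lambda+N).
\]
Finally, $\Lambda\le C\log d\le C\sR$. With \eqref{eq:far}, this proves
\eqref{eq:upper2}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

We draw $\mu_0$ from a prior on $\Omega$ and bound the average regret $\cB$ from
below. By conditioning on its internal randomness, we may assume the policy is
deterministic. All $o(1)$ terms are uniform over policies.

Let $\cH_t=(x_1,y_1,\dots,x_t,y_t)$, $\hmu=\E(\mu_0|\cH_T)$ and
$V=\E\|\hmu-\mu_0\|^2$. Define $v_t\in\cU$ so that $g(v_t)$ is the projection of
$p_t$ onto $g(\cU)$. By \eqref{eq:foc},
$\Delta_t\equiv\Delta(u_t,p_t)\ge\Delta(u_t,g(v_t))$.

The vector $x_t$ is independent of $(\mu_0,\cH_{t-1})$, and the expected
posterior variance does not increase with time. So for $t\le T$, every function
$v$ of $(\cH_{t-1},x_t)$ satisfies
\begin{equation}\label{eq:mse}
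\E(u_t-v)^2\ge\E\big[x_t^\sT{\rm Cov}(\mu_0|\cH_{t-1})\,x_t\big]
\ge\lambda_{\min}(\Sigma)\,V .
\end{equation}
In both parts we fix a point $w$ with $|w|<W$. We take $\zeta$ from
Lemma~\ref{lem:local}(ii), reduced so that $\zeta<W-|w|$. Then
$|v_t-w|\le\zeta$ implies $p_t=g(v_t)$.

\paragraph{Part (a).}
Choose $w$ with $c(w)/I(w)\ge(1-\eps)\kappa_*$. Let $\delta\le\zeta/2$ be a
small constant, $a=\delta/(2s)$ and $n=\lfloor d/s\rfloor$. Let block $1$ be the
coordinate $\{1\}$, and choose disjoint blocks $2,\dots,s$ of $n$ other
coordinates each. Independently, draw $J_i$ uniformly from block $i$ and $A_i$
uniformly from $[a,2a]$. Set
\[
\mu_0=we_1+\sum_{i=1}^sA_ie_{J_i}.
\]
Then $\mu_0\in\Omega$ and $|u_t-w|\le\delta$ always. We may assume
$\cB\le\kappa_*\sD$.

\emph{Regret pays for information.} Condition on $(\cH_{t-1},x_t)$, and let
$\bar u$ be the mean of $u_t$. The mutual information between $\mu_0$ and $y_t$
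is at most $\E\,\kl_{p_t}(u_t,\bar u)$. There are two cases.
\begin{itemize}
\item If $|v_t-w|\le\zeta$, then by Lemma~\ref{lem:local}(ii) the information is
at most $\frac{1+\eps}2I(w){\rm Var}(u_t)$. The expected regret is at least
$\frac{1-\eps}2c(w){\rm Var}(u_t)$.
\item Otherwise, by Lemma~\ref{lem:local}(i) the information is at most
$C\delta^2$. The regret is at least $\zeta^2/C$.
\end{itemize}
For small $\delta$, the regret is thus at least $(1-3\eps)\kappa_*$ times the
information in both cases. Writing $\MI$ for mutual information, the chain rule
gives
\begin{equation}\label{eq:price-info}
\cB\ge(1-3\eps)\,\kappa_*\,\MI(\mu_0;\cH_T).
\end{equation}

\emph{Accuracy requires information.} Let $V_i$ be the contribution of block $i$
to $V$. For $i\ge2$, estimate $J_i$ by the position of the largest entry of
$\hmu$ in that block. A mistake forces a squared error of at least $a^2/2$, so
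it has probability at most $2V_i/a^2$. By Fano's inequality,
\[
\MI(J_i;\cH_T)\ge(1-2V_i/a^2)\log n-\log2 .
\]
The Gaussian law has the largest entropy for a given variance. Hence, for all
$i$,
\[
\MI(A_i;\cH_T|J_i)\ge\log a-\tfrac12\log(2\pi eV_i).
\]
The pairs $(J_i,A_i)$ are independent, so $\MI(\mu_0;\cH_T)$ is at least the sum
of these terms. By Jensen's inequality,
\begin{equation}\label{eq:rd}
\MI(\mu_0;\cH_T)\ge\Big(s-1-\frac{2V}{a^2}\Big)\log n
+\frac s2\log\frac{sa^2}{V}-Cs .
\end{equation}

\emph{Conclusion.} Put $\tau=T/s^2$ and $h=\sD/s$. The hypothesis gives
$h\to\infty$ and $h/\tau\to0$. By Lemma~\ref{lem:local}(i) and \eqref{eq:mse},
$V\le C\cB/T\le C\sD/T$. Therefore $V/(sa^2)\le C_\delta h/\tau\to0$. Since
$d/(2s)\le n\le d/s$, inequality \eqref{eq:rd} yields
\[
\MI(\mu_0;\cH_T)\ge(s-1-o(s))\log\frac ds+\frac s2\log\frac\tau h-C_\delta s
\ge(1-o(1))\sD-\log d .
\]
Combining this with \eqref{eq:price-info} proves (a).

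\paragraph{Part (b).}
Let $w$ attain the maximum that defines $\Gamma$, so that $|w|<W$. Let the
features be independent signs with mean $w/W$ and variance
$\sigma^2=1-w^2/W^2$. Then $\Sigma\succeq\sigma^2\id$. Put
\[
k=\Big\lceil(1+2\eps)\sqrt{\frac{I(w)W^2\sigma^2T}{2\Lambda}}\,\Big\rceil,\qquad
a=\frac Wk,\qquad n=\Big\lfloor\frac dk\Big\rfloor .
\]
The hypotheses give $k\to\infty$, $k\le s$ eventually, $Ta^2\le C\Lambda$ and
$\log n\ge(1-o(1))\Lambda$. Take $k$ disjoint blocks of size $n$, draw $J_i$
uniformly and independently from block $i$, and set
$\mu_0=a\sum_ie_{J_i}\in\Omega$. We may assume
$\cB\le\Gamma\sqrt{T\Lambda}=o(T)$.

Call period $t$ \emph{typical} if $|u_t-w|\le\zeta/2$ and $|v_t-w|\le\zeta$. By
Hoeffding's inequality, the first condition fails with probability $o(1/k)$. If
only the second fails, the regret is at least $\zeta^2/C$. So the expected
number of atypical periods is $o(T)$.

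\emph{No coordinate is located.} Fix $i$. Let $\prob'$ be the joint law of
$(\mu_0,\cH_T)$ when $u_t$ is replaced by
$u_t'=u_t-a(x_{t,J_i}-w/W)\in\cU$. Under $\prob'$, the index $J_i$ is
independent of $\cH_T$.

Write $\ell=\log(d\prob/d\prob')=\sum_t\ell_t$, where $\ell_t$ is the
log-likelihood ratio of $y_t$. Then $|\ell_t|\le Ca$. Under $\prob$, the mean of
$\ell_t$ given $(\mu_0,\cH_{t-1},x_t)$ is $\kl_{p_t}(u_t,u_t')$. Once
$2a\le\zeta/2$, Lemma~\ref{lem:local} gives
\[
\kl_{p_t}(u_t,u_t')\le\tfrac{1+\eps}2I(w)a^2(x_{t,J_i}-w/W)^2
+Ca^2\,\ind(t\text{ is atypical}).
\]
The martingale part of $\ell$ has variance at most $CTa^2\le C\Lambda$. We apply
Chebyshev's inequality to it and to $\sum_t(x_{t,J_i}-w/W)^2$, and Markov's
inequality to the number of atypical periods. This gives
\[
\ell\le\tfrac{1+\eps}2I(w)a^2\sigma^2T+o_\prob(\Lambda)
\le\frac{1+\eps}{(1+2\eps)^2}\Lambda+o_\prob(\Lambda).
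\]
Hence every estimate $\widehat J$ based on $\cH_T$ satisfies, uniformly in $i$,
\[
\prob(\widehat J=J_i)\le\prob\Big(\ell>\frac\Lambda{1+\eps}\Big)
+\frac{e^{\Lambda/(1+\eps)}}n\longrightarrow0 .
\]
Let $\pi_{ij}=\prob(J_i=j|\cH_T)$. Taking $\widehat J$ to be the posterior mode
gives $\E\sum_j\pi_{ij}^2\le\E\max_j\pi_{ij}\to0$. Therefore
\[
V=a^2\sum_{i\le k}\Big(1-\E\sum_j\pi_{ij}^2\Big)=(1-o(1))\frac{W^2}k .
\]

\emph{Conclusion.} Let $v_t'$ be the projection of $v_t$ onto
$[w-\zeta,w+\zeta]$. If $|u_t-w|\le\zeta$, then \eqref{eq:foc} and
Lemma~\ref{lem:local}(ii) give
$\Delta_t\ge\Delta(u_t,g(v'_t))\ge\frac{1-\eps}2c(w)(u_t-v_t')^2$. The
complementary event has probability $o(1/k)$. By \eqref{eq:mse},
\[
\cB\ge(1-o(1))\,\frac{1-\eps}2\,c(w)\,\frac{\sigma^2W^2T}k
=(1-o(1))\,\frac{1-\eps}{1+2\eps}\,\Gamma\sqrt{T\Lambda}.
\]
This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:poly}}\label{proof:poly}

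We fix $\eps$ first, then take $M$ large, and then take $L_0$ large. Constants
written $C$ or $C_\eps$ do not depend on $M$ or $L_0$. Constants written $C_M$
may depend on all three. Until the last step we condition on $U$.

Let $\cG_k$ be the event that, in episode $k$,
\[
\mu_0\in\cK\qquad\text{and}\qquad
\big\|H-\E_x[I(x\cdot\mu^\circ)xx^\sT]\big\|\le1/(Mn_k).
\]
It is determined when the episode starts. On $\cG_k$, the eigenvalues of $H$ lie
in $[1/C,C]$. Let $\E_{t-1}$ denote expectation given everything that precedes
$x_t$. We need four lemmas, proved in
Appendices~\ref{app:anchor}--\ref{app:leak}.

\begin{lemma}\label{lem:anchor}
$\prob(\cG_k^c)\le6d^2e^{-n_k/C_M}$.
\end{lemma}

\begin{lemma}\label{lem:moments}
On $\cG_k$, the following hold in each period of episode $k$ and for all $a$
with $\|a\|_H=1$.
\begin{itemize}
\item[(i)] $\E_{t-1}\xi_t=H(\mu_0-\mu^\circ)+r_t$, where
$\|r_t\|\le\frac CM\big(\|\hmu_t-\mu_0\|_H+\frac1{Mn_k}\big)$.
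\item[(ii)] $\E_{t-1}(a\cdot\xi_t)^2\le1+\eps/4$ and
$\E_{t-1}(a\cdot\xi_t)^4\le C$.
\item[(iii)] $\E_{t-1}\Delta(u_t,p_t)
\le(1+2\eps)\frac12\kappa_*\|\hmu_t-\mu_0\|_H^2$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:threshold}
On $\cG_k$, condition on the history before a run of $m\ge n_0$ periods of
episode $k$. Let $a$ and $\nu$ be determined by this history, with $\|a\|_H=1$.
Put $\theta=a^\sT H(\mu_0-\nu)$, $\bar r=\frac1m\sum_tr_t$ and
$b=\E(a\cdot\bar r)^2$. Then
\begin{itemize}
\item[(i)] $\E(\hth-\theta)^2\le(1+3\eps)/m+C_\eps b$.
\item[(ii)] $\E(\tth-\theta)^2\le\theta^2\,\ind(|\theta|\le(1+5\eps)\lambda_m)
+C_\eps\big(\ind(|\theta|>\eps\lambda_m)+e^{-L}\big)/m+C_\eps b$.
\item[(iii)] If $|\theta|\le\eps\lambda_m$, then
$\prob(\tth\ne0)\le e^{-L}+C_\eps mb$.
\end{itemize}
\end{lemma}

The last lemma says that whitening after screening preserves sparsity. It needs
only the marginal selection probabilities, so the screening errors may be
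dependent.

\begin{lemma}\label{lem:leak}
Let $H$ be symmetric with eigenvalues in $[1/C,C]$. Fix $h\in\reals^d$ and sets
$S_0\subseteq\dots\subseteq S_M$. Let $i$ be uniform on $\{1,\dots,M\}$, and let
$A$ be a random set with
\[
\prob(j\notin A\,|\,i)\le1/M\ \text{ for }j\in S_{i-1},\qquad
\prob(j\in A\,|\,i)\le1/M\ \text{ for }j\notin S_i .
\]
Then $\theta=(H_{AA})^{-1/2}h_A$ satisfies
$\E\|\theta_{A\setminus S_M}\|^2\le C\|h\|^2/M$.
\end{lemma}

We now analyze one episode. For a large constant $C_1\ge16$, independent of $M$
and $L_0$, define
\[
\Phi(n)=\#\Big\{j:\ \frac L{4M}\le n\mu_{0j}^2\le L\Big\},\qquad
\Psi(n)=\sum_jn\mu_{0j}^2\,\ind(n\mu_{0j}^2\le C_1L).
\]
Also let $s_k=\min\{s,1+W\sqrt{n_k}\}$ and $s'=s/\log(3d)$. For large $L_0$ we
have $de^{-L}\log M\le s'$.

\begin{proposition}\label{pro:episode}
Condition on the start of episode $k$, and suppose $\cG_k$ holds. Put $n=n_k$,
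$\beta=\mu_0-\bar\mu$, and
\[
X_k=1+\E\sum_{t\in\text{episode }k}\|\hmu_t-\mu_0\|_H^2,\qquad
Y_k=1+n\|\beta\|^2 .
\]
Then
\begin{align}
X_k&\le(1+C\eps)\big(2L\,\Phi(n)+|B|\log M\big)
+C_\eps\big(Y_k+\Psi(Mn)+s'\big),\label{eq:X}\\
\E Y_{k+1}&\le C_\eps\big(\Psi(Mn)+s_{k+1}+s'+X_k/M^2\big),\label{eq:Y}\\
\E|B^+|&\le s_{k+1}+s'/\log M+C_\eps X_k/M^2 .\label{eq:B}
\end{align}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:moments}(i), every run of $m$ periods satisfies
\begin{equation}\label{eq:bias}
\E\|\bar r\|^2\le CX_k/(M^2m).
\end{equation}

\emph{Screening.} The first $n$ vectors $\xi_t$ are i.i.d. Let
$\beta'=\E\widetilde\beta$. Since $\|\Pi\bar\mu-\mu_0\|_H\le\|\beta\|_H$,
Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:screen}
n\|\beta'-\beta\|^2\le CY_k/M^2,\qquad{\rm Var}(\widetilde\beta_j)\le C/n .
\end{equation}
For $0\le i\le M$, let $S_i=B\cup\{j:|\beta_j'|\ge(2-i/M)\vartheta\}$. Each of
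the two errors in Lemma~\ref{lem:leak} requires
$|\widetilde\beta_j-\beta'_j|\ge\vartheta/(2M)$. By Chebyshev's inequality, this
has probability at most $CM^3/L\le1/M$. So that lemma applies.

We record two consequences. Both use that $\beta_j=\mu_{0j}$ for $j\notin B$.
First, let $j\in S_M\setminus B$, so that $|\beta'_j|\ge\vartheta$. Then
$|\beta_j-\beta_j'|>\vartheta/2$, or $n\beta_j^2>L$, or $j$ is counted by
$\Phi(n)$. By \eqref{eq:screen},
\begin{equation}\label{eq:count}
|S_M\setminus B|\le\Phi(n)+CY_k/L .
\end{equation}
Second, let $j\notin S_0$. Then $|\mu_{0j}|\le4\vartheta$ or
$|\beta_j|\le2|\beta_j-\beta_j'|$. Hence
\begin{equation}\label{eq:missed}
Mn\,\E\|\beta_{A^c}\|^2\le Mn\|\beta_{S_0^c}\|^2+n\|\beta\|^2\le\Psi(Mn)+CY_k .
\end{equation}

\emph{Proof of \eqref{eq:X}.} The first $2n$ periods contribute at most $CY_k$.
For the others, put $\theta_j=a_j^\sT H\beta$, so that
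$\theta=(H_{AA})^{-1/2}(H\beta)_A$. The $a_j$ form an $H$-orthonormal basis of
the vectors supported on $A$, and $\Pi$ does not increase the distance to
$\mu_0$. Thus
\[
\|\hmu_t-\mu_0\|_H^2\le\sum_{j\in B}(\hth_j-\theta_j)^2
+\sum_{j\in A\setminus B}(\tth_j-\theta_j)^2+C\|\beta_{A^c}\|^2 .
\]
The last term is handled by \eqref{eq:missed}. To the others we apply
Lemma~\ref{lem:threshold}, conditionally on the screening stage. The run length
$m$ ranges over $n,\dots,(M-1)n-1$, and $\sum_m1/m\le\log M$ because $n\ge M$.

Since $\sum_j(a_j\cdot\bar r)^2\le C\|\bar r\|^2$, the terms $C_\eps b$ total at
most $C_\eps X_k\log M/M^2\le\eps X_k$, by \eqref{eq:bias}. The remaining terms
are as follows.
\begin{itemize}
\item Each $j\in B$ contributes at most $(1+3\eps)\log M$.
\item Each $j\in(A\cap S_M)\setminus B$ contributes at most
\[
\sum_{m\ge1}\theta_j^2\,\ind\big(m\theta_j^2\le2(1+5\eps)^2L\big)+C_\eps\log M
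\le2(1+C\eps)L .
\]
The number of such $j$ is bounded by \eqref{eq:count}.
\item For $j\in A\setminus S_M$, we use
$\ind(|\theta_j|>\eps\lambda_m)/m\le C_\eps\theta_j^2$. By Lemma~\ref{lem:leak}
with $h=H\beta$, these coordinates together contribute at most
\[
C_\eps\big(Mn\,\E\|\theta_{A\setminus S_M}\|^2+de^{-L}\log M\big)
\le C_\eps(Y_k+s').
\]
\end{itemize}
Adding up and moving the finite term $\eps X_k$ to the left gives \eqref{eq:X}.

\emph{Proof of \eqref{eq:Y} and \eqref{eq:B}.} Apply
Lemma~\ref{lem:threshold} with $m=Mn$, $\nu=0$ and $a=H^{-1}e_j/\sigma_j$. Then
$\theta=\mu_{0j}/\sigma_j$, and $\sigma_j\in[1/C,C]$. For large $L_0$, the
inequality $|\theta|>\eps\lambda_m$ implies $|\mu_{0j}|>m^{-1/2}$, which holds
for at most $s_{k+1}$ coordinates. The terms $mb$ sum over $j$ to at most
$CX_k/M^2$, by \eqref{eq:bias}. Summing part (ii) over $j$ gives \eqref{eq:Y},
and summing part (iii) gives \eqref{eq:B}.
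\end{proof}

It remains to sum over episodes. Episode $k$ starts after period $n_k$, so only
those with $n_k\le T$ matter. All sums below are over these $k\ge1$. Let
$\bar X=\sum_k\E[X_k\ind(\cG_k)]$.

For $k=1$ we have $B=\emptyset$ and $Y_1\le C_Mn_0$. On $\cG_k^c$, the regret of
episode $k$, $Y_{k+1}$ and $|B^+|$ are all at most $Cdn_{k+1}$; for $Y_{k+1}$
this follows from the truncation in $\hth$. By Lemma~\ref{lem:anchor} and
$n_0\ge\log^2d$, these events contribute at most $C_M$ in total. So
Proposition~\ref{pro:episode} gives
\[
\bar X\le(1+C\eps)\sum_k\big(2L\,\Phi(n_k)+s_k\log M\big)
+C_\eps\sum_k\big(\Psi(n_{k+1})+s_k+s'\big)
+\frac{C_\eps\log M}{M^2}\bar X+C_Mn_0 .
\]
For large $M$, the coefficient of $\bar X$ on the right is at most $\eps$.

There are at most $C\log(3d)$ episodes with $n_k\le s^2$, and over them $s_k$
and $s'$ both sum to at most $Cs$. There are at most $1+\log_+(T/s^2)/\log M$
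other episodes. Therefore
\[
\max\Big\{\sum_ks_k,\ \sum_ks'\Big\}\le\frac{s\log_+(T/s^2)}{\log M}+Cs .
\]

We now average over $U$. Each number $n_02^j$, $j\ge0$, appears in the sequence
$(n_k)_{k\ge1}$ with probability $1/\rho$. An interval whose endpoints have
ratio $4M$ contains at most $\rho+3$ of these numbers. Using this for $\Phi$,
and a geometric sum for $\Psi$,
\[
\E\sum_k\Phi(n_k)\le s(1+3/\rho),\qquad
\E\sum_k\Psi(n_{k+1})\le2C_1sL/\rho .
\]
Since $\log M=\rho\log2$, we conclude that
\[
\E\bar X\le(1+C\eps+C_\eps/\rho)\big(2sL+s\log_+(T/s^2)\big)+C_M(s+n_0).
\]
Take $\rho\ge C_\eps/\eps$. By Lemma~\ref{lem:moments}(iii), the regret is at
most $(1+2\eps)\frac12\kappa_*\E\bar X+C_Mn_0$, where the last term covers
episode $0$ and the events $\cG_k^c$. Substituting the values of $L$ and $n_0$
completes the proof. \qed

\section{Conclusion}

Over long horizons, the revenue lost to learning a sparse choice model is its
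description length times $\kappa_*$. Over short horizons, the $\ell_1$ bound
takes the place of sparsity and the loss is $\Gamma\sqrt{T\Lambda}$. In both
regimes, adversarial features cost no more, to first order, than i.i.d.\ ones.

Some questions remain. Corollary~\ref{coro:exact} does not give the constant in
the transition window $T\asymp s^2\log(2d/s)$, or when $s$ is so small that
$\sR$ is comparable to $\sD$. On the computational side, we do not know whether
the constant $\kappa_*$ can be attained in polynomial time without
Assumption~\ref{ass:sim}.

\appendix
\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
For $u\in\cU$ and $p\in[0,\bar p]$, the sale probability is bounded away from
$0$ and $1$, and $f(p-u)$ and $f'(p-u)$ are bounded. Taylor's theorem gives the
upper bounds in (i).

We have $\varphi'(g(u)-u)=1/(1-g'(u))$, so \eqref{eq:foc} gives
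$-\partial_p^2\rev(u,g(u))=f_u/(1-g'(u))$. Also
\[
\Delta(u,g(v))=-\tfrac12\,\partial_p^2\rev(u,\tilde p)\,g'(\tilde u)^2(u-v)^2
\]
for some $\tilde p$ between $g(u)$ and $g(v)$ and some $\tilde u$ between $u$
and $v$. The divergence between Bernoulli laws with means $\pi$ and $\pi'$
equals $(\pi-\pi')^2/(2\tilde\pi(1-\tilde\pi))$ for some $\tilde\pi$ between
them. Both parts of (ii) now follow from the mean value theorem and uniform
continuity.

The lower bound in (i) holds near the diagonal by (ii). Away from the diagonal
it holds by compactness, because $\Delta(u,g(v))>0$ for $u\ne v$. \qed

\subsection{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}
Let $\widehat\Sigma$ be the average of $x_tx_t^\sT$ over the previous episode.
The objective that defines $\mu^\circ$ has Hessian at least $f_-\widehat\Sigma$
on the $\ell_1$ ball. Its gradient at $\mu_0$ is
$\frac1n\sum_t(Q(u_t,v_t)-y_t)x_t$, an average of martingale differences with
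entries in $[-1,1]$.

By the Azuma--Hoeffding inequality, with probability at least
$1-4d^2e^{-nz^2/2}$, all entries of this gradient and of $\widehat\Sigma-\Sigma$
are at most $z$ in absolute value. Let $\nu=\mu^\circ-\mu_0$, so that
$\|\nu\|_1\le2W$. On that event, optimality gives
$\frac12f_-\nu^\sT\widehat\Sigma\nu\le2Wz$. Hence
\[
C_{\min}\|\nu\|^2\le4Wz/f_-+4W^2z .
\]
The choice $z=1/(CM^2)$ gives $\mu_0\in\cK$.

By Hoeffding's inequality, with probability at least $1-2d^2e^{-Mn/C}$ every
entry of the simulated average is within $1/(dMn)$ of its mean. The error in
operator norm is then at most $1/(Mn)$, and no eigenvalue is raised. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}
Write $u=x_t\cdot\mu_0$, $v=x_t\cdot\hmu_t$ and $w=x_t\cdot\mu^\circ$. The three
parameter vectors are within $2/M$ of one another.

(i) By Lemma~\ref{lem:local}(i), the parenthesis in the definition of $\xi_t$
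has mean $u-w+O((u-v)^2)$ given $x_t$. For a unit vector $e$, the
Cauchy--Schwarz inequality and Assumption~\ref{ass:sim} give
\[
\E_{t-1}\big[|e\cdot x_t|(u-v)^2\big]\le C\|\hmu_t-\mu_0\|^2
\le\frac CM\|\hmu_t-\mu_0\|_H .
\]
Replacing $\E_x[I(x\cdot\mu^\circ)xx^\sT]$ by $H$ adds at most $1/(M^2n_k)$ to
$\|r_t\|$.

(ii) Given $x_t$, the second moment of the parenthesis, multiplied by $I(w)$, is
a Lipschitz function of $(u,v,w)\in\cU^3$. It equals $1$ when $u=v=w$. Therefore
\[
\E_{t-1}(a\cdot\xi_t)^2
\le\E_{t-1}\big[I(w)(a\cdot x_t)^2(1+C|u-w|+C|v-w|)\big]\le1+C/M ,
\]
again by Cauchy--Schwarz. The fourth moment is bounded because
$|a\cdot\xi_t|\le C|a\cdot x_t|$.

(iii) If $u$ and $v$ are within $\zeta(\eps)$ of $w$, then
Lemma~\ref{lem:local}(ii) gives
$\Delta(u,g(v))\le\frac{1+\eps}2\kappa_*I(w)(u-v)^2$. The complementary event
has probability at most $C_\eps/M^2$. By Lemma~\ref{lem:local}(i) and
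Cauchy--Schwarz, it contributes at most $C_\eps\|\hmu_t-\mu_0\|^2/M$. The claim
follows for large $M$. \qed

\subsection{Proof of Lemma~\ref{lem:threshold}}
Write $\lambda=\lambda_m$ and $\hth-\theta=Z+a\cdot\bar r+\tau$. Here $Z$ is the
average of the truncated variables minus their conditional means, and $\tau$ is
the bias caused by truncation. By Lemma~\ref{lem:moments}(ii),
$\E Z^2\le(1+\eps/4)/m$ and $|\tau|\le Cm^{-3/5}$. Part (i) follows from
$(x+y)^2\le(1+\eps)x^2+(1+1/\eps)y^2$, since $m\ge L_0^2$ is large.

Freedman's inequality \cite{Fre} states the following. If martingale differences
are bounded by $K$ in absolute value and their conditional variances sum to at
most $V$, then their sum exceeds $x$ in absolute value with probability at most
$2\exp(-x^2/(2V+2Kx/3))$. We use it with $K=2m^{1/5}$. Since $m\ge L^2$, we have
$m^{1/5}\lambda\le\sqrt2L^{-1/10}\le\eps/4$. Thus, for $z\ge1$,
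\[
\prob(|Z|>z\lambda)\le2\exp\Big(-\frac{z^2L}{1+\eps/4+\eps z/4}\Big)
\le2\exp\Big(-\frac{zL}{1+\eps/2}\Big).
\]
Let $E=\{|Z|>(1+\eps)\lambda\}$. Integrating this tail bound shows that, for
large $L_0$,
\begin{equation}\label{eq:tail}
\prob(E)\le e^{-L},\qquad\E[Z^2\ind(E)]\le e^{-L}/m .
\end{equation}

Suppose $|\theta|\le\eps\lambda$. Since $|\tau|\le\eps\lambda$, the event
$\tth\neq0$ implies $E$ or $|a\cdot\bar r|>\eps\lambda$. Markov's inequality
then gives (iii). It also follows that
\[
(\tth-\theta)^2\le\theta^2+C_\eps\big(Z^2\ind(E)+(a\cdot\bar r)^2\big),
\]
and \eqref{eq:tail} gives (ii) in this case.

Suppose $|\theta|>\eps\lambda$. If $\tth=0$ and $|\theta|>(1+5\eps)\lambda$,
then $|\theta|\le C_\eps|\hth-\theta|$. So we always have
\[
(\tth-\theta)^2\le\theta^2\,\ind(|\theta|\le(1+5\eps)\lambda)
+C_\eps(\hth-\theta)^2,
\]
and (ii) follows from (i). \qed

\subsection{Proof of Lemma~\ref{lem:leak}}\label{app:leak}
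Fix $z\ge0$ and let $G=H+z\,\id$. Its eigenvalues are within a constant factor
of $1+z$. For a set $S$, let $w_z(S)=(G_{SS})^{-1}h_S$, padded with zeros. This
is the $G$-orthogonal projection of $G^{-1}h$ onto the vectors supported on $S$.
The sets $S_i$ are nested, so the increments of these projections are
$G$-orthogonal. Hence
\begin{equation}\label{eq:pyth}
\sum_{i=1}^M\|w_z(S_i)-w_z(S_{i-1})\|_G^2\le h^\sT G^{-1}h .
\end{equation}

Put $w=w_z(S_{i-1})$ and $\varrho=h-Gw$. These vectors depend on $i$ but not on
$A$. They satisfy $\|w\|\le C\|h\|/(1+z)$ and $\|\varrho\|\le C\|h\|$. On $S_i$,
the vector $\varrho$ agrees with $G(w_z(S_i)-w)$. Averaging over $i$ and using
\eqref{eq:pyth}, we get $\E\|\varrho_{S_i}\|^2\le C\|h\|^2/M$. The hypotheses on
$A$ now give
\[
\E\|\varrho_A\|^2\le\E\|\varrho_{S_i}\|^2+\frac{\E\|\varrho\|^2}M
\le\frac{C\|h\|^2}M,\qquad
\E\|w_{A^c}\|^2\le\frac{C\|h\|^2}{M(1+z)^2}.
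\]

Next, $G_{AA}(w_z(A)-w)_A=\varrho_A+G_{AA^c}w_{A^c}$, and $w$ vanishes outside
$S_M$. Therefore
\[
\E\|w_z(A)_{A\setminus S_M}\|^2\le\E\|(w_z(A)-w)_A\|^2
\le\frac{C\|h\|^2}{M(1+z)^2}.
\]
Finally, the identity $x^{-1/2}=\frac1\pi\int_0^\infty z^{-1/2}(x+z)^{-1}dz$
gives $\theta=\frac1\pi\int_0^\infty z^{-1/2}w_z(A)_A\,dz$. The claim follows
from Minkowski's integral inequality, because $z^{-1/2}(1+z)^{-1}$ is
integrable. \qed

\end{document}
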